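\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{\LARGE\bf Tight Approximability of Sensor Selection for Kalman Filtering with Symmetric Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a stable linear system with $n$ states, we study how well one can choose $B$ sensors to minimize the trace of the steady state Kalman filter error covariance. Earlier work excluded constant-factor approximations, using noiseless sensors that measure specially chosen combinations of states. We show that the problem is inapproximable even when the dynamics matrix $A$ is symmetric, each state has its own sensor of unit cost, and both noise covariances are the identity, and we determine the achievable ratios. Installing no sensors gives the ratio $(1-\|A\|^2)^{-1}$. We prove that lowering this exponent is NP-hard, even if an extra factor $2^{n^c}$ is allowed. When $A$ is also positive semi-definite, the answer changes: we give a greedy algorithm with ratio $16\sqrt B$, regardless of the stability margin. For this class, a ratio $n^{1/2-\epsilon}$ is impossible unless $P=NP$, and a ratio $o(\sqrt B)$ is impossible unless $FPT=W[1]$.
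\end{abstract}

\section{Introduction}

The accuracy of a state estimator depends on which sensors are installed, and a designer can usually afford only a few of them. For linear systems driven by Gaussian noise, this leads to the {\it Kalman filtering sensor selection (KFSS)} problem: choose a set of sensors once, within a budget, to minimize the steady state mean square estimation error (MSEE) of the Kalman filter. In this paper, we ask which approximation ratios can be achieved for this problem in polynomial time. The closest earlier results are the following.

In \cite{zhang}, the authors proved that KFSS is NP-hard, and bounded the ratio attained by an arbitrary selection in terms of the system matrices. That bound grows without limit as the system approaches instability. The papers \cite{tzoumas} and \cite{chamon} analyzed greedy selection over a finite horizon, and \cite{resilient} gave algorithms for networks driven by a single input. We instead consider the steady state, with noise entering every state, and seek guarantees that do not depend on the stability margin.

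Ye, Roy and Sundaram \cite{source} proved that KFSS has no polynomial-time constant-factor approximation unless $P=NP$. The result was extended to the {\it a posteriori} error and to sensor attacks in \cite{journal}, and the recent survey \cite{survey} reports it in the same form. The reduction in \cite{source} uses noiseless sensors, one of which has a very large gain, whose outputs must be combined to cancel a disturbance exactly. Its parameters can be increased to give growing factors, but it does not apply to the common situation in which identical noisy sensors are placed at the nodes of a network. The authors of \cite{source} asked which non-constant ratios are achievable, and which classes of systems admit good algorithms.

We address both questions for {\it symmetric instances}, in which $A$ is symmetric and stable, the process noise covariance is the identity, and the same sensor is available at every state. Our first contribution is to strengthen the theorem of \cite{source} in both the class of instances and the factor. On symmetric instances, every selection attains the ratio $(1-\|A\|^2)^{-1}$. We show that attaining $2^{n^c}(1-\|A\|^2)^{-(1-\epsilon)}$ is NP-hard for all fixed $c$ and $\epsilon>0$.

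These hard systems have eigenvalues near both $1$ and $-1$. Sampling a continuous-time system with symmetric dynamics, on the other hand, gives a matrix $A$ with no negative eigenvalues. Our second contribution is to show that constant factors remain impossible when $A\succeq0$. The ratio $n^{1/2-\epsilon}$ is NP-hard even with an inverse polynomial stability margin, and no ratio $o(\sqrt B)$ is achievable unless $FPT=W[1]$.

Our third contribution is a matching algorithm. {\it For symmetric instances with $A\succeq0$ and unit sensor noise, a deterministic greedy algorithm attains the ratio $16\sqrt B$.} It attains $16\sqrt n$ for every noise level, and extends to a class of nonsymmetric systems.

Several ingredients come from other problems. Chaining copies of a hard instance follows the work on longest paths in \cite{bhk}. Bansal and Xu \cite{bansal} proved exponential hardness for static experimental design under partition constraints by magnifying an integer residual. Our first reduction uses that device; since KFSS has no partition constraints, we enforce them through the dynamics. Encoding a combinatorial problem in the eigenvectors of a symmetric matrix goes back to \cite{olshevsky}. Our algorithm uses the interpolation bound behind the column selection methods of \cite{osinsky}, \cite{cortinovis}, together with greedy removal as in \cite{avron}.

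Section~\ref{sec:form} states the problem. Section~\ref{sec:hard} proves the lower bounds, Section~\ref{sec:greedy} presents the algorithm, and Section~\ref{sec:concl} concludes.

\subsection{Notation and terminology}
Let $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, the vector $x_S$ and the matrix $U_S$ consist of the entries of $x$ and the rows of $U$ indexed by $S$. The diagonal matrix $D_S$ has ones at the positions in $S$ and zeros elsewhere. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_*=\tr((YY^T)^{1/2})$ for the nuclear norm. The positive semi-definite order is denoted by $\preceq$; it is reversed by inversion and preserved by square roots. A matrix is stable if its eigenvalues lie in the open unit disk. Inputs are rational and written in binary.

The standard assumption $FPT\ne W[1]$ implies that no $W[1]$-hard problem with parameter $\kappa$ can be solved in time $\psi(\kappa)$ times a polynomial in the input length, for any computable $\psi$ \cite{downey}.

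\section{Problem Formulation}\label{sec:form}

Consider the system
\begin{equation*}
x[k+1]=Ax[k]+w[k],\qquad y[k]=Cx[k]+v[k],
\end{equation*}
where $x[k]\in\R^n$, $A$ is stable, and $w$ and $v$ are independent zero-mean white Gaussian processes with covariances $W$ and $V$. The general KFSS problem allows arbitrary $C$, $W$, $V$ and sensor costs. Throughout this paper, all costs are $1$ and
\begin{equation}\label{eq:class}
C=I,\qquad W=I,\qquad V=\sigma I,\quad\sigma>0.
\end{equation}
Thus sensor $i$ measures state $i$ in noise of variance $\sigma$. Lower bounds under these restrictions also apply to the general problem.

If the sensors in $S\subseteq[n]$ are installed, the {\it a priori} and {\it a posteriori} error covariances of the Kalman filter converge to matrices that satisfy \cite{anderson}
\begin{equation}\label{eq:dare}
\begin{split}
\Sigma(S)&=I+A\Sigma^*(S)A^T,\\
\Sigma^*(S)&=\big(\Sigma(S)^{-1}+\sigma^{-1}D_S\big)^{-1}.
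\end{split}
\end{equation}
For the stationary process, $\tr(\Sigma(S))$ is the infimum of the MSEE over all linear predictors of $x[k+1]$ that use finitely many of $y[k]_S,y[k-1]_S,\dots$. Replacing $A$ by $-A$ leaves $\Sigma(S)$ unchanged.

\begin{problem}
(KFSS) Given $A$, $\sigma$ and an integer budget $1\le B<n$, find $S\subseteq[n]$ with $|S|\le B$ that minimizes $\tr(\Sigma(S))$.
\end{problem}

An instance is {\it symmetric} if $A=A^T$. An algorithm has {\it ratio} $\rho$ if it always returns a feasible set whose cost is at most $\rho$ times the optimal cost. On a symmetric instance, \eqref{eq:dare} gives $I\preceq\Sigma(S)\preceq I+A\Sigma(S)A$. Iterating,
\begin{equation}\label{eq:trivial}
I\preceq\Sigma(S)\preceq(I-A^2)^{-1}.
\end{equation}
Hence every feasible selection has ratio at most $(1-\|A\|^2)^{-1}$, a bound of the kind given in \cite{zhang}.

\section{Complexity Analysis}\label{sec:hard}

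We first replace the Riccati equation by an explicit expression. For a symmetric instance, define $L=I-A\succ0$ and
\begin{equation*}
H(S)=L^2+\sigma^{-1}D_S,\qquad F(S)=n+\tr(H(S)^{-1/2}).
\end{equation*}
The next result is used in both the lower and the upper bounds. The lemmas of this section are proved in the appendix.

\begin{lemma}\label{lem:riccati}
Suppose that $A$ is symmetric and $-aI\preceq A\prec I$, where $0\le a<1$. Then, for every $S$,
\begin{equation*}
\tfrac27F(S)\le\tr(\Sigma(S))\le\frac{F(S)}{1-a}.
\end{equation*}
\end{lemma}

Applying the lower bound to $A$ and to $-A$, we obtain, for every unit vector $x$ and either sign,
\begin{equation}\label{eq:test}
\tr(\Sigma(S))\ge\tfrac27\big(\|(I\pm A)x\|^2+\sigma^{-1}\|x_S\|^2\big)^{-1/2}.
\end{equation}

\subsection{A hard problem and its encoding}

Our reductions start from the following problem.

\begin{definition}
(VERTEX) An instance consists of a matrix $G\in\mathbb Z^{m\times\kappa}$ of rank $\kappa\ge1$, a vector $d\in\mathbb Z^m$, and integers $t$ and $\Delta\ge1$. A {\it basis} is a set $J\subseteq[m]$ of size $\kappa$ with $G_J$ invertible, and its {\it vertex} is $\xi(J)=G_J^{-1}d_J$. It is promised that, for every basis $J$, the first entry $\xi(J)_1$ is an integer and
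\begin{equation*}
\max\{|t|,\|d\|,\|G\|,\|G_J^{-1}\|\}\le\Delta.
\end{equation*}
The question is whether there is a {\it solution}, that is, a basis $J$ with $\xi(J)_1=t$.
\end{definition}

\begin{lemma}\label{lem:vertex}
VERTEX is NP-hard on instances with $\Delta=2m$. With $\Delta$ unrestricted, it cannot be solved in time $\psi(\kappa)$ times a polynomial, for any computable $\psi$, unless $FPT=W[1]$.
\end{lemma}

Fix an instance of VERTEX and integers $N\ge2$, $M\ge3$. Set
\begin{gather*}
n_0=N(m+2)-1,\qquad p=N(\kappa+1),\\
\gamma=1/(2\Delta^3),\qquad\Gamma=6N^2M\Delta^4.
\end{gather*}
To $N$ {\it blocks} of parameters $(h_i,\xi^i)\in\R\times\R^\kappa$, we associate the vector in $\R^{n_0}$ with the following coordinates:
\begin{align*}
&\text{port }i:&&h_i,&&i\le N,\\
&\text{tests of block }i:&&\gamma(G\xi^i-h_id)\in\R^m,&&i\le N,\\
&\text{link }i:&&h_{i+1}-h_i-M(\xi^i_1-th_i),&&i<N.
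\end{align*}
This linear map is injective because $G$ has rank $\kappa$. Its range $\K$ is therefore a subspace of dimension $p$. Let $g\in\{0,1\}^{n_0}$ be the indicator vector of the ports.

The construction works as follows. If link $i$ is zero, and the tests of block $i$ indexed by a basis $J$ are zero, then $\xi^i=h_i\xi(J)$ and
\begin{equation}\label{eq:gain}
h_{i+1}=\big(1+M(\xi(J)_1-t)\big)h_i.
\end{equation}
A solution passes the port value on unchanged. Any other basis multiplies its magnitude by at least $M-1$.

For $S\subseteq[n_0]$, let $J_i(S)\subseteq[m]$ index the tests of block $i$ that belong to $S$. Call $S$ {\it revealing} if, for some $i$, exactly one vector $\xi$ satisfies $G_{J_i(S)}\xi=d_{J_i(S)}$, and this vector has $\xi_1=t$. This property can be checked in polynomial time. It implies that the answer to VERTEX is ``yes'', since $J_i(S)$ then contains a basis with vertex $\xi$.

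For a solution $J$, let $S_J$ consist of all links and, in every block, the tests indexed by $J$. Let $S_J^+$ be $S_J$ together with port $1$. Then $|S_J|=p-1$ and $|S_J^+|=p$.

\begin{lemma}\label{lem:chain}
The subspace $\K$ has the following properties.

(a) Suppose $\xi_1=t$ and $\|\xi\|\le\Delta^2$. The vector $\bar z(\xi)\in\K$ with all blocks equal to $(1,\xi)$ has all ports equal to $1$, all links equal to $0$, and $\|\bar z(\xi)\|^2\le2N$.

(b) If $J$ is a solution, then $\|z\|\le\Gamma\|z_{S_J^+}\|$ for all $z\in\K$.

(c) If $|S|\le p-1$ and $S$ is not revealing, then there is a unit vector $z\in\K$ with $z_S=0$ and $|g^Tz|\le2$.
\end{lemma}

\subsection{Inapproximability for symmetric dynamics}

We now show that the exponent in the bound following \eqref{eq:trivial} cannot be improved.

\begin{theorem}\label{thm:two}
Fix $\epsilon\in(0,1)$ and an integer $c\ge1$. Unless $P=NP$, no polynomial-time algorithm for KFSS has ratio
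\begin{equation}\label{eq:ratio}
2^{n^c}(1-\|A\|^2)^{-(1-\epsilon)}.
\end{equation}
This holds even when $C=W=V=I$ and $A$ is symmetric with all eigenvalues in $\{-\lambda,0,\lambda\}$ for some $\lambda\in(0,1)$.
\end{theorem}

\begin{proof}
Given an instance of VERTEX, set
\begin{gather*}
N=\lceil3/\epsilon\rceil+1,\qquad n=2n_0,\qquad B=p,\\
M=2^{15}nN^4\Delta^82^{n^c},\qquad\delta=(M-1)^{-(N-1)},
\end{gather*}
and $\lambda=1-\delta$. Note that $n_0$ does not depend on $M$.

Let $\K'\subseteq\R^{n_0}$ consist of the vectors whose ports $2,\dots,N$ are zero and whose test vector in each block lies in the range of $G$. Port $1$ and the links are unrestricted, so $\dim\K'=p$. The subspaces
\begin{equation*}
\K_+=\{(z,z):z\in\K\},\quad\K_-=\{(z,-z):z\in\K'\}
\end{equation*}
of $\R^n$ are orthogonal. Let $P_+$ and $P_-$ be the orthogonal projectors onto them, let $P_0=I-P_+-P_-$, and define
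\begin{equation*}
A=\lambda(P_+-P_-).
\end{equation*}
Both subspaces have explicit rational bases, so $A$ is rational and can be computed in polynomial time.

Suppose first that there is a solution $J$. Let $S$ be the set $S_J^+$ in the first copy of $\R^{n_0}$. Every $z\in\K'$ satisfies $\|z\|\le\Delta^2\|z_{S_J^+}\|$, since $\|GG_J^{-1}\|\le\Delta^2$. Together with Lemma~\ref{lem:chain}(b), this shows that $x\mapsto x_S$ is a bijection from each of $\K_\pm$ onto $\R^p$, with an inverse of norm at most $\sqrt2\,\Gamma$. Using $P_0x[k-1]=P_0w[k-2]$, we have
\begin{equation*}
\begin{split}
y[k]\pm\lambda y[k-1]={}&\pm2\lambda P_\pm x[k-1]\pm\lambda P_0w[k-2]\\
&+w[k-1]+v[k]\pm\lambda v[k-1].
\end{split}
\end{equation*}
The four noise terms are independent, and their sum has covariance at most $4I$. Restrict this identity to $S$, apply the corresponding inverse map, and divide by $\pm2$. This estimates each of $\lambda P_\pm x[k-1]$ with root mean square error at most $\Gamma\sqrt{2n}$. Since
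\begin{equation*}
x[k+1]=\lambda^2(P_++P_-)x[k-1]+Aw[k-1]+w[k],
\end{equation*}
we obtain a predictor of $x[k+1]$ with root mean square error at most $(2\Gamma+1)\sqrt{2n}$. Hence
\begin{equation}\label{eq:yes1}
\tr(\Sigma(S))\le18n\Gamma^2.
\end{equation}

Next, consider any $S\subseteq[n]$ with $|S|\le p$. Let $\bar S\subseteq[n_0]$ be the set of coordinates selected in at least one copy. We claim that
\begin{equation}\label{eq:no1}
\tr(\Sigma(S))\ge\frac1{5\delta}\quad\text{if $\bar S$ is not revealing.}
\end{equation}
If a nonzero $z\in\K'$ vanishes on $\bar S$, let $x$ be $(z,-z)$ scaled to unit norm. Then $(I+A)x=\delta x$ and $x_S=0$, so \eqref{eq:no1} follows from \eqref{eq:test}.

Otherwise, $\bar S$ must contain port $1$, every link, and the tests of a basis $J_i$ in each block $i$. These are already $p$ coordinates, so $\bar S$ contains nothing else. As $\bar S$ is not revealing, no $J_i$ is a solution. Define $z\in\K$ by $h_1=1$, $\xi^i=h_i\xi(J_i)$, and the recursion \eqref{eq:gain} with $J=J_i$. Then $\|z_{\bar S}\|=1$ and $\|z\|\ge|h_N|\ge1/\delta$. Scaling $(z,z)$ to unit norm gives a vector $x$ with $(I-A)x=\delta x$ and $\|x_S\|\le\delta$. Now \eqref{eq:test} gives $\tr(\Sigma(S))\ge2/(7\sqrt2\,\delta)$, which proves \eqref{eq:no1}.

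By the choice of $N$ and $M$,
\begin{equation*}
\delta^{-\epsilon}\ge M^3/8>3240\,nN^4M^2\Delta^82^{n^c}=90\,n\Gamma^22^{n^c}.
\end{equation*}
Also, $(1-\|A\|^2)^{-1}\le1/\delta$. On a ``yes'' instance, \eqref{eq:yes1} therefore shows that an algorithm with ratio \eqref{eq:ratio} returns a set $S$ of cost less than $1/(5\delta)$. By \eqref{eq:no1}, $\bar S$ is revealing. On a ``no'' instance, no set is revealing. The algorithm thus decides VERTEX, and Lemma~\ref{lem:vertex} completes the proof.
\end{proof}

\subsection{Inapproximability for positive semi-definite dynamics}

In the proof above, the eigenvalue $-\lambda$ prevented the designer from measuring the ports at which the error accumulates. Without negative eigenvalues, we need a different mechanism. We use $B+1$ slow modes, one of which decays much faster than the others. Some combination of these modes is invisible to the $B$ sensors, and the error is small only if that combination is well aligned with the faster mode.

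\begin{theorem}\label{thm:one}
Consider symmetric instances of KFSS with $C=W=V=I$ and $0\preceq A\prec I$.

(a) Fix $\epsilon\in(0,\frac12)$. Unless $P=NP$, no polynomial-time algorithm has ratio $n^{1/2-\epsilon}$, even when $\|A\|\le1-n^{-10}$.

(b) Let $\varphi,\psi:\mathbb N\to\mathbb Q_{>0}$ be computable, with $\varphi(B)=o(\sqrt B)$. Unless $FPT=W[1]$, no algorithm running in time $\psi(B)$ times a polynomial has ratio $\varphi(B)$.
\end{theorem}

\begin{proof}
Take an instance of VERTEX and an integer $N\ge2$, to be chosen at the end. Set
\begin{equation*}
M=3,\quad n=n_0,\quad B=p-1,\quad\delta=1/(6n\Gamma).
\end{equation*}
Let $P$ be the orthogonal projector onto $\K$. Lemma~\ref{lem:chain}(a) with $\xi=(t,0,\dots,0)^T$ gives $\|Pg\|\ge N/\sqrt{2N}$. Hence
\begin{equation}\label{eq:Pg}
N/2\le\|Pg\|^2\le N.
\end{equation}
Let $u=Pg/\|Pg\|$ and define
\begin{equation*}
A=(1-\delta)uu^T+(1-\delta^2)(P-uu^T).
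\end{equation*}
This matrix is rational and positive semi-definite, with $\|A\|=1-\delta^2$. It can be computed in time polynomial in $N$ and the length of the instance. Moreover,
\begin{equation}\label{eq:H}
H(S)=(I-P)+\delta^2uu^T+\delta^4(P-uu^T)+D_S.
\end{equation}

Suppose that there is a solution $J$, and select $S=S_J$. Since $\|\xi(J)\|\le\Delta^2$, Lemma~\ref{lem:chain}(a) applies to $\bar z=\bar z(\xi(J))$. This vector vanishes on $S$. By \eqref{eq:Pg}, the unit vector $\hat z=\bar z/\|\bar z\|$ satisfies $u^T\hat z\ge1/\sqrt2$.

Take any $x\in\R^n$, and write $x=s\hat z+x'$ with $x'\perp\hat z$. Put $\Lambda=(x^TH(S)x)^{1/2}$. By \eqref{eq:H}, each of $\|(I-P)x\|$, $\|x_S\|$ and $\delta|u^Tx|$ is at most $\Lambda$. In particular, $\|(Px)_S\|\le2\Lambda$. Subtract from $Px$ the multiple of $\bar z$ that makes port $1$ zero. This does not change the entries on $S$, so by Lemma~\ref{lem:chain}(b) the resulting vector has norm at most $2\Gamma\Lambda$. As $\|x'\|$ is the distance from $x$ to the span of $\bar z$,
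\begin{equation}\label{eq:dist}
\|x'\|\le(2\Gamma+1)\Lambda\le3\Gamma\Lambda\le\Lambda/(2\delta).
\end{equation}
Furthermore, $|s|/\sqrt2\le|u^Tx|+\|x'\|\le3\Lambda/(2\delta)$, so $\|x\|\le3\Lambda/\delta$. Thus every eigenvalue of $H(S)^{-1/2}$ is at most $3/\delta$. Applying \eqref{eq:dist} to $x\perp\hat z$, the Courant--Fischer theorem shows that all but one of them are at most $3\Gamma$. By Lemma~\ref{lem:riccati} with $a=0$,
\begin{equation}\label{eq:yes2}
\tr(\Sigma(S_J))\le n+3n\Gamma+3/\delta\le4/\delta.
\end{equation}

Conversely, let $S$ be feasible and not revealing, and take the unit vector $z$ from Lemma~\ref{lem:chain}(c). By \eqref{eq:Pg}, $(u^Tz)^2\le8/N$. Since $\delta^2\le1/N$, \eqref{eq:H} gives $z^TH(S)z\le9\delta^2/N$. By \eqref{eq:test},
\begin{equation}\label{eq:no2}
\tr(\Sigma(S))\ge\frac{2\sqrt N}{21\delta}.
\end{equation}
By \eqref{eq:yes2} and \eqref{eq:no2}, an algorithm with ratio less than $\sqrt N/42$ returns a revealing set exactly when the answer to VERTEX is ``yes''. It remains to choose $N$ and apply Lemma~\ref{lem:vertex}.

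For (a), use instances with $\Delta=2m$ and take $N=(43(m+2))^{\lceil1/\epsilon\rceil}$. Then $n^\epsilon\ge43(m+2)$ and $n\le N(m+2)$, so $n^{1/2-\epsilon}<\sqrt N/42$. From $Nm\le n$ and $43m\le N$, we get $\Gamma=288N^2m^4\le7n^3$. Therefore $\delta\ge1/(42n^4)\ge n^{-5}$, and $\|A\|\le1-n^{-10}$.

For (b), take the least $N\ge2$ with $\varphi(N(\kappa+1)-1)<\sqrt N/42$. It exists because $\varphi(B)=o(\sqrt B)$. Both $N$ and $B$ are computable functions of $\kappa$ alone. The assumed algorithm would then decide VERTEX in time bounded by a computable function of $\kappa$ times a polynomial.
\end{proof}

\section{Greedy Algorithm}\label{sec:greedy}

The example in \cite{source} shows that, for general KFSS, adding sensors greedily according to the MSEE can be arbitrarily bad. Here we show that removing sensors greedily, according to a different score, matches Theorem~\ref{thm:one}. The score measures how well the slowest modes can be interpolated from the remaining sensors.

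Let $0<\ell_1\le\dots\le\ell_n$ be the eigenvalues of $L=I-A$, with orthonormal eigenvectors $u_1,\dots,u_n$. Define
\begin{equation}\label{eq:r}
r=\min\big\{B,\,|\{j:\sigma\ell_j^2\le1\}|\big\},\qquad\tau=\sum_{j>r}\frac1{\ell_j}.
\end{equation}
For $j>r$, let $\omega_j=\frac1{\tau\ell_j}+\frac1{n-r}$; these weights sum to $2$. Let $U=[u_1\ \cdots\ u_r]$. For $i\le r<j$, let $U^{ij}$ be $U$ with its $i$th column replaced by $u_j$. Finally, set
\begin{align*}
\Psi_0(S)&=\det(U_S^TU_S),\\
\Psi_1(S)&=\sum_{j>r}\omega_j\sum_{i\le r}\det\big((U^{ij}_S)^TU^{ij}_S\big).
\end{align*}

\begin{algorithm}
\caption{Greedy Removal for Symmetric KFSS}\label{alg}
\textbf{Input:} Symmetric stable $A$, variance $\sigma$, budget $B$\\
\textbf{Output:} A set $S$ of at most $B$ sensors
\begin{algorithmic}[1]
\State Diagonalize $L=I-A$ and compute $r$ from \eqref{eq:r}
\State If $r=0$, return $\emptyset$; otherwise, $S\gets[n]$
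\While{$|S|>r$}
\State Among $l\in S$ with $\Psi_0(S\setminus\{l\})>0$, choose one that minimizes $\Psi_1(S\setminus\{l\})/\Psi_0(S\setminus\{l\})$
\State $S\gets S\setminus\{l\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Consider symmetric instances with $-aI\preceq A\prec I$, where $0\le a<1$, and let $\nu=\min\{n,\max\{1,\sigma\}B\}$. Algorithm~\ref{alg} has a deterministic polynomial-time implementation with ratio
\begin{equation*}
\frac{16\sqrt\nu}{1-a}.
\end{equation*}
In particular, the ratio is $16\sqrt B$ when $A\succeq0$ and $\sigma\le1$.
\end{theorem}

\begin{proof}
We first assume exact diagonalization and bound $F$, using only that $L\succ0$. Let $f(S)=\tr(H(S)^{-1/2})$, let $f_{opt}$ be its minimum over $|S|\le B$, and let $F_{opt}=n+f_{opt}$. We claim that
\begin{equation}\label{eq:lower}
r\sqrt\sigma\le\sqrt2f_{opt},\qquad\tau\le\sqrt2f_{opt}.
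\end{equation}
Since $H(S)\preceq L^2+\sigma^{-1}I$, we have
\begin{equation*}
f_{opt}\ge\sum_{j=1}^n(\ell_j^2+\sigma^{-1})^{-1/2}.
\end{equation*}
Each term with $j\le r$ is at least $\sqrt{\sigma/2}$, which gives the first inequality. If $r<B$, each term with $j>r$ is at least $1/(\sqrt2\ell_j)$, which gives the second. If $r=B$, note that $H(S)-L^2$ has rank at most $B$ for every feasible $S$. For $j\le n-B$, the $j$th smallest eigenvalue of $H(S)$ is then at most $\ell_{j+B}^2$, so $f_{opt}\ge\tau$. This proves \eqref{eq:lower}.

We next analyze the loop, assuming $r\ge1$. The matrices $U$ and $U^{ij}$ have orthonormal columns, so $\Psi_0([n])=1$ and $\Psi_1([n])=2r$. By the Cauchy--Binet formula, $\Psi_0(S)$ and $\Psi_1(S)$ are sums of nonnegative terms indexed by the $r$-element subsets of $S$. Hence, for $e\in\{0,1\}$ and $|S|>r$,
\begin{equation*}
\sum_{l\in S}\Psi_e(S\setminus\{l\})=(|S|-r)\Psi_e(S).
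\end{equation*}
If $\Psi_0(S)>0$, some removal therefore keeps $\Psi_0$ positive and does not increase $\Psi_1/\Psi_0$. For the output $S$, the matrix $U_S$ is thus invertible and $\Psi_1(S)/\Psi_0(S)\le2r$. Put $\beta_j=\|U_S^{-1}(u_j)_S\|^2$. By Cramer's rule, $\Psi_1(S)/\Psi_0(S)=\sum_{j>r}\omega_j\beta_j$, so
\begin{equation}\label{eq:beta}
\sum_{j>r}\frac{\beta_j}{\ell_j}\le2r\tau,\qquad\sum_{j>r}\beta_j\le2r(n-r).
\end{equation}

Define the matrix $\Pi$ by $\Pi x=UU_S^{-1}x_S$. The matrix $H(S)^{-1}$ is the optimal error covariance for estimating a zero-mean Gaussian vector with covariance $L^{-2}$ from its entries on $S$, observed in independent noise of variance $\sigma$. Comparing with the estimator that multiplies the observations by $UU_S^{-1}$ gives
\begin{equation*}
H(S)^{-1}\preceq(I-\Pi)L^{-2}(I-\Pi)^T+\sigma\Pi\Pi^T.
\end{equation*}
The right side is $YY^T$ for $Y=[(I-\Pi)L^{-1}\ \ \sqrt\sigma\,\Pi]$. Hence
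\begin{equation*}
f(S)\le\|Y\|_*\le\|(I-\Pi)L^{-1}\|_*+\sqrt\sigma\,\|\Pi\|_*.
\end{equation*}
For $j\le r$, we have $\Pi u_j=u_j$. For $j>r$, the vector $\Pi u_j$ is orthogonal to $u_j$ and has squared norm $\beta_j$. Expanding $L^{-1}=\sum_j\ell_j^{-1}u_ju_j^T$, and using the Cauchy--Schwarz inequality and \eqref{eq:beta},
\begin{equation*}
\|(I-\Pi)L^{-1}\|_*\le\sum_{j>r}\frac{\sqrt{1+\beta_j}}{\ell_j}\le\tau\sqrt{2r+1}.
\end{equation*}
Also, $\Pi$ has rank $r$ and $\|\Pi\|_F^2=r+\sum_{j>r}\beta_j\le2rn$, so $\|\Pi\|_*\le r\sqrt{2n}$. We conclude that
\begin{equation*}
F(S)\le n+\tau\sqrt{2r+1}+r\sqrt{2n\sigma}.
\end{equation*}
This also holds when $r=0$, since then $f(\emptyset)=\tau$.

By \eqref{eq:lower} and $2r+1\le3B$, the first two terms sum to at most $\sqrt{6B}\,F_{opt}$. The last term is at most $2\sqrt n\,F_{opt}$ by \eqref{eq:lower}. It is also at most $\sqrt{2\sigma B}\,F_{opt}$, because $r\le\sqrt{Bn}$ and $n\le F_{opt}$. Since $B\le\nu$,
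\begin{equation}\label{eq:Fbound}
F(S)\le(2+\sqrt6)\sqrt\nu\,F_{opt}.
\end{equation}

Finally, we account for finite precision. Let $\eta=1/(100\tr(L^{-1}))\le\ell_1/100$. Apply Jacobi's method \cite{golub} to $L$ until the off-diagonal part has Frobenius norm at most $\eta$. At each step, use an exactly orthogonal rational rotation, with cosine $\frac{1-s^2}{1+s^2}$ and sine $\frac{2s}{1+s^2}$, that at least halves the largest off-diagonal entry. That entry exceeds $\eta/n$ in magnitude, so $O(\log(n\|L\|/\eta))$ bits suffice for $s$. Each step multiplies the squared off-diagonal norm by at most $1-n^{-2}$, and bit lengths grow additively. In polynomial time, we thus obtain a symmetric $\tilde L$ with rational eigenvalues, rational orthonormal eigenvectors, and $\|\tilde L-L\|\le\ell_1/100$.

Run the rest of the algorithm on $\tilde L$ in exact arithmetic. Since $0.99\|Lx\|\le\|\tilde Lx\|\le1.01\|Lx\|$ for all $x$,
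\begin{equation}\label{eq:round}
0.99^2L^2\preceq\tilde L^2\preceq1.01^2L^2.
\end{equation}
The function $\tilde F$ defined by $\tilde L$ therefore lies between $F/1.01$ and $F/0.99$, and \eqref{eq:Fbound} holds with an extra factor $101/99$. The theorem follows from Lemma~\ref{lem:riccati}, as $\frac72(2+\sqrt6)\frac{101}{99}<16$.
\end{proof}

The three theorems, together with \eqref{eq:trivial} and the invariance under $A\mapsto-A$, give the following classification.

\begin{corollary}
Fix an interval $\mathcal I\subseteq(-1,1)$ containing $0$. Consider symmetric instances with $C=W=V=I$ and all eigenvalues of $A$ in $\mathcal I$.

(a) If neither $1$ nor $-1$ is an endpoint of $\mathcal I$, every feasible selection has constant ratio.

(b) If exactly one is an endpoint, the ratio $O(\sqrt B)$ is achievable in polynomial time. No computable ratio $o(\sqrt B)$ is achievable unless $FPT=W[1]$, and no ratio $B^{1/2-\epsilon}$ is achievable unless $P=NP$.

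(c) If both are endpoints, no ratio $2^{n^c}$ is achievable in polynomial time unless $P=NP$.
\end{corollary}

The algorithm also applies to nonsymmetric systems whose resolvent is large only near $1$. For a stable $A$, this is measured by the constant in Ritt's resolvent condition,
\begin{equation*}
R=\max_{|\zeta|=1}|\zeta-1|\,\|(\zeta I-A)^{-1}\|.
\end{equation*}

\begin{corollary}
For instances satisfying \eqref{eq:class} with $A$ stable and $\|A\|\le1$, there is a deterministic polynomial-time algorithm with ratio $800R^2\sqrt\nu$.
\end{corollary}

\begin{proof}
Let $L'=\frac12((I-A)^T(I-A))^{1/2}$ and $A'=I-L'$, so that $0\preceq A'\prec I$. Taking $\zeta=-1$ shows that $R\ge1$. Fix $|\zeta|=1$ and $x\in\mathbb C^n$, and put $s=|\zeta-1|$ and $q=\|L'x\|^2+s^2\|x\|^2$.

For $\ell\in[0,1]$, the quantity $|\zeta-1+\ell|^2=\ell^2+(1-\ell)s^2$ lies between $(\ell^2+s^2)/5$ and $\ell^2+s^2$. (The bounds are affine in $s^2$, so it suffices to check $s^2=0$ and $s^2=4$.) Hence
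\begin{equation*}
q/5\le\|(\zeta I-A')x\|^2\le q.
\end{equation*}
Next, $s\|x\|\le R\|(\zeta I-A)x\|$, and so $2\|L'x\|=\|(I-A)x\|\le(1+R)\|(\zeta I-A)x\|$. Also, $\|(\zeta I-A)x\|\le2\|L'x\|+s\|x\|$. Hence
\begin{equation*}
q/(2R^2)\le\|(\zeta I-A)x\|^2\le5q.
\end{equation*}
The state has spectral density $\Phi_A=((\zeta I-A)^H(\zeta I-A))^{-1}$, where $(\cdot)^H$ is the conjugate transpose. The two displays give $\Phi_A\preceq2R^2\Phi_{A'}$ and $\Phi_{A'}\preceq25\Phi_A$.

The MSEE of a fixed linear predictor is a monotone linear function of this density, plus a nonnegative sensor noise term that does not depend on the dynamics. Taking infima over predictors, the cost of each $S$ under $A$ lies between $1/25$ and $2R^2$ times its cost under $A'$. Now apply Theorem~\ref{thm:alg} to $A'$. An approximation of $L'$ satisfying \eqref{eq:round} is obtained by applying Jacobi's method to the rational matrix $(L')^2$ and approximating the square roots of the diagonal entries.
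\end{proof}

\begin{remark}
If $\sigma=1$ and $\|A\|\le1$, then \eqref{eq:dare} gives $\Sigma^*(S)\succeq I/2$. Hence $\tr(\Sigma^*)\le\tr(\Sigma)\le n+\tr(\Sigma^*)\le3\tr(\Sigma^*)$. Our results for $V=I$ therefore carry over, up to a factor of $3$, to the {\it a posteriori} problem of \cite{journal}.
\end{remark}

\section{Conclusions}\label{sec:concl}

We showed that the inapproximability of KFSS persists for symmetric systems with identical noisy sensors at all states. When slow modes occur near both $1$ and $-1$, no efficient algorithm improves on the exponent obtained by installing no sensors. When they occur near only one of these points, the best ratio is of order $\sqrt B$, and greedy removal attains it. The exponent $1/2$ is optimal if $P\ne NP$, while our proof of optimality up to a constant factor uses $FPT\ne W[1]$. We imposed no sparsity or sign pattern on the matrices in our reductions. It would be useful to know whether sparse or entrywise nonnegative dynamics allow better ratios.

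\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:riccati}:}
We complete the square in the information form of \eqref{eq:dare}. Omit the argument $S$, and let
\begin{equation*}
X=(\Sigma^*)^{-1},\qquad Y=X+A^2,\qquad Z=Y-A.
\end{equation*}
By \eqref{eq:trivial}, $X\succeq\Sigma^{-1}\succeq I-A^2$. Hence $Y\succeq I$ and $Z\succeq L\succ0$. The matrix inversion lemma gives
\begin{equation*}
\Sigma^{-1}=(I+AX^{-1}A)^{-1}=I-AY^{-1}A.
\end{equation*}
Substituting into $X=\Sigma^{-1}+\sigma^{-1}D_S$, we get $Y+AY^{-1}A=I+A^2+\sigma^{-1}D_S$. Therefore
\begin{equation*}
ZY^{-1}Z=Y-2A+AY^{-1}A=H.
\end{equation*}
Let $Q=Z^{-1}$, so that $H^{-1}=QYQ$. Since $I\preceq Y\preceq Z+I$,
\begin{equation*}
Q^2\preceq H^{-1}\preceq Q+Q^2\preceq(Q+\tfrac12I)^2.
\end{equation*}
Taking square roots,
\begin{equation}\label{eq:Q1}
Q\preceq H^{-1/2}\preceq Q+\tfrac12I.
\end{equation}

For $\lambda\in[-a,1)$, we have $\lambda-\lambda^2=\frac\lambda{1+\lambda}(1-\lambda^2)$, and $\frac\lambda{1+\lambda}\in[-\frac a{1-a},\frac12]$. Together with $0\prec I-A^2\preceq X$, this gives $-\frac a{1-a}X\preceq A-A^2\preceq\frac12X$. As $Z=X-(A-A^2)$, it follows that $\frac12X\preceq Z\preceq\frac1{1-a}X$, or
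\begin{equation}\label{eq:Q2}
(1-a)\Sigma^*\preceq Q\preceq2\Sigma^*.
\end{equation}
By \eqref{eq:dare}, \eqref{eq:Q1} and \eqref{eq:Q2}, $\tr(\Sigma)\le n+\tr(\Sigma^*)\le F/(1-a)$. In the other direction, $F\le\frac32n+2\tr(\Sigma^*)\le\frac72\tr(\Sigma)$, because $I\preceq\Sigma$ and $\Sigma^*\preceq\Sigma$.\hfill\QED

\subsection*{Proof of Lemma~\ref{lem:vertex}:}
It is NP-complete to decide whether a directed graph on nodes $0,1,\dots,\kappa$ has a Hamiltonian path from node $0$ to node $1$ \cite{garey}. We may assume that the graph has no loops and is weakly connected. Let it have $m$ arcs. For each arc $(i,j)$, write the equation $\xi_j-\xi_i=1$, with $\xi_0$ fixed to $0$. These equations form $G\xi=d$, and we set $t=\kappa$.

The bases are the spanning trees of the underlying undirected multigraph. For a tree $J$, each variable is a signed sum of right-hand sides along its tree path from node $0$. Thus $G_J^{-1}$ has entries in $\{0,\pm1\}$, and $\Delta=2m$ is valid. The entry $\xi(J)_1$ is the number of forward arcs minus the number of backward arcs on the tree path from $0$ to $1$. It is an integer, and it equals $\kappa$ exactly when that path is a directed Hamiltonian path. This proves the first statement.

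For the second, we use the Sized Subset Sum problem: given positive integers $b_1,\dots,b_m$, $t_0$ and $\kappa\le m$, decide whether some $\kappa$ of the $b_j$ sum to $t_0$. It is $W[1]$-hard with parameter $\kappa$ \cite{downey}. The integers $\alpha_j=(m^2+1)b_j+j$ are distinct. The answer is ``yes'' if and only if some $\kappa$ of them sum to one of the targets $t=(m^2+1)t_0+s$, where $0\le s\le m^2$.

For each target we build a Vandermonde system, in the spirit of \cite{khachiyan}. Let row $j$ of $G$ be $(\alpha_j^{\kappa-1},\dots,\alpha_j,1)$, and let $d_j=\alpha_j^\kappa$. Every set $J$ of size $\kappa$ is a basis, and
\begin{equation*}
\zeta^\kappa-\sum_{l=1}^\kappa\xi(J)_l\,\zeta^{\kappa-l}=\prod_{j\in J}(\zeta-\alpha_j),
\end{equation*}
since both sides are monic polynomials with the same $\kappa$ roots. Hence $\xi(J)_1=\sum_{j\in J}\alpha_j$. By Cramer's rule, the entries of $G_J^{-1}$ have magnitude at most $\kappa!\,(\max_j\alpha_j)^{\kappa^2}$, so a valid $\Delta$ can be computed in polynomial time. Thus $m^2+1$ instances of VERTEX, all with parameter $\kappa$, decide the given instance.\hfill\QED

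\subsection*{Proof of Lemma~\ref{lem:chain}:}
Proof of (a). The values of the ports and links follow from the definition. The tests of each block have norm $\gamma\|G\xi-d\|\le\gamma(\Delta^3+\Delta)\le1$. Hence $\|\bar z(\xi)\|^2\le2N$.

Proof of (b). Let $z\in\K$ have parameters $(h_i,\xi^i)$ and satisfy $\|z_{S_J^+}\|\le1$. By homogeneity, it suffices to show that $\|z\|\le\Gamma$. Put $\eta^i=\xi^i-h_i\xi(J)$. The tests of block $i$ indexed by $J$ equal $\gamma G_J\eta^i$, so $\|\eta^i\|\le\Delta/\gamma=2\Delta^4$. Since $\xi(J)_1=t$, link $i$ equals $h_{i+1}-h_i-M\eta^i_1$. Thus $|h_1|\le1$ and $|h_{i+1}|\le|h_i|+1+2M\Delta^4$, which gives $|h_i|\le3NM\Delta^4$.

The test vector of block $i$ is $\gamma G\eta^i+h_i\gamma(G\xi(J)-d)$. Its norm is at most $\Delta^2+|h_i|\le4NM\Delta^4$. The links together have norm at most $1$. Therefore $\|z\|^2\le25N^3M^2\Delta^8+1\le\Gamma^2$.

Proof of (c). The subspace $\K(S)=\{z\in\K:z_S=0\}$ has dimension at least $1$. If its dimension is at least $2$, it contains a unit vector orthogonal to $g$, and we are done. So suppose that it is spanned by a unit vector $z$ with parameters $(h_i,\xi^i)$. If all ports of $z$ are zero, then $g^Tz=0$. Otherwise, let $i_0$ and $i_1$ be the first and last indices with $h_i\ne0$. We show that
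\begin{equation}\label{eq:double}
|h_{i+1}|\ge2|h_i|\qquad\text{for }i_0\le i<i_1.
\end{equation}

Fix such an $i$, and form $z'\in\K$ by setting the parameters of all blocks after $i$ to zero. Its port $i_0$ is nonzero and its port $i_1$ is zero, so it is not a multiple of $z$. Hence $z'\notin\K(S)$. Each coordinate of $z'$ is zero or agrees with $z$, except for link $i$, which has decreased by $h_{i+1}$. It follows that link $i$ belongs to $S$ and that $h_{i+1}\ne0$. In particular, all of $h_{i_0},\dots,h_{i_1}$ are nonzero.

Next, we show that $G_{J_i(S)}$ has rank $\kappa$. If not, take a nonzero $\eta$ in its kernel. Form $z''\in\K$ with zero blocks before $i$, with block $i$ equal to $(0,\eta)$, and with the later blocks equal to those of $z$ multiplied by $M\eta_1/h_{i+1}$. Ports $1,\dots,i$ and links $1,\dots,i$ of $z''$ are zero. So are the tests of the earlier blocks and the tests of block $i$ that lie in $S$. All later ports, tests and links are multiples of the corresponding coordinates of $z$. Thus $z''$ is a nonzero element of $\K(S)$ whose port $i$ is zero. This is impossible, since $z$ spans $\K(S)$ and $h_i\ne0$.

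Hence $J_i(S)$ contains a basis $J$, and $\xi^i/h_i=\xi(J)$ is the only vector satisfying $G_{J_i(S)}\xi=d_{J_i(S)}$. Since $S$ is not revealing, $\xi(J)_1-t$ is a nonzero integer. Now \eqref{eq:gain} and $M\ge3$ give \eqref{eq:double}. Summing the geometric series, $|g^Tz|\le\sum_i|h_i|\le2|h_{i_1}|\le2$.\hfill\QED

\end{document}
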